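# A Short Proof of the Arcsine Condition for Cascaded Two-Port Networked Systems with Nonlinear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear time-invariant feedback loop is closed through a cascade of two-port channels. Each channel carries a causal, nonlinear, possibly time-varying perturbation of gain at most $r_k<1$. The perturbed loops are assumed well-posed and solvable for every finite-energy input. A theorem of Zhao, Khong and Qiu states that the network is robustly finite-gain stable exactly when $\sum_k\arcsin r_k$ is less than the arcsine of the nominal stability margin. We give a short, self-contained proof of both directions. Sufficiency follows from one inequality in the plane. Necessity, including the case of equality, follows from one explicit time-domain perturbation.

## I. Introduction

When a plant and a controller communicate through relays, each link can distort the signals and mix the two directions of transmission. The basic robustness question for such a networked control system (NCS) is how the errors of the links add up.

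Zhao, Khong and Qiu [1] answered this question for a linear time-invariant (LTI) plant $P$ and controller $C$ joined by two-port networks with transmission matrices $I+\Delta_k$. The operators $\Delta_k$ are nonlinear and have gain at most $r_k$. Under a standing well-posedness and solvability assumption, their main theorem [1, Theorem 2] says that robust stability is equivalent to $\sum_k\arcsin r_k<\arcsin b_{P,C}$, where $b_{P,C}$ is the nominal stability margin.

Arcsine conditions go back to Qiu and Davison [2]. The two-port channel model was studied in [3], LTI cascades in [4], [5], and linear time-varying cascades in discrete time in [6]. The sufficiency proof in [1] develops three properties of conelike neighborhoods, a separation criterion, an arcsine theorem for cones and a nesting lemma. The journal version [7] also allows gap uncertainty in $P$ and $C$; it keeps the cones and adds a homotopy. For necessity, [1] invokes the LTI theorem of [4]. Such LTI converses are customarily proved by constructing complex matrices at a critical frequency and interpolating them by stable real rational functions. See [8], and [9] for a recent instance with cascades.

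This note proves [1, Theorem 2] without any of these tools.

- For sufficiency, we follow a single real number along the cascade: the angle between the signal and the controller graph. One planar inequality handles the channels on the plant side, the channels on the controller side and the external input.
- For necessity, we write the perturbation down in formula (7). It is checked with Bessel's inequality and a telescoping sum. There is no frequency response, interpolation or separate boundary case.

The perturbation also satisfies the standing assumption of [1], which no linear destabilizing perturbation does (Remark 1).

Several ideas are borrowed. Adding up angles, and dividing the minimal angle among the perturbations, underlie the earlier arcsine theorems [1], [2], [4], [5]. Angles are also added along nonlinear cascades in [10], using the triangle inequality for angles. Obtaining causality by placing nearly worst-case signals on successive time intervals is a device from converse small-gain theory; see Shamma [11], [12] and Megretski and Treil [13]. The contribution here is the reduction of the whole theorem to Lemma 1 and formula (7). The texts of [4]–[6] were not consulted, so the comparison with the linear theory concerns the tools needed and not the length of those proofs.

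Section II fixes the notation. Section III states and proves the theorem, and Section IV concludes. The Appendix verifies the standing assumption for the constructed perturbation.

## II. Preliminaries

### A. Open-loop Stability

Signals are real, vector-valued and square integrable on $[0,\infty)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A system is an operator on such signals, possibly defined only on a subset, that maps $0$ to $0$. It is *causal* if, for every $\tau$, inputs that agree on $[0,\tau)$ give outputs that agree on $[0,\tau)$. A causal system $\Delta$ is *(finite-gain) stable* if it is defined everywhere and
$$\|\Delta\|:=\sup_{x\ne0}\frac{\|\Delta x\|}{\|x\|}<\infty .$$

### B. Closed-loop Stability

Let $P$ and $C$ be causal LTI systems, possibly unstable, and let $\mathcal H$ be the space of stacked input-output signals. As in [1], the graph and the inverse graph
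$$\mathcal M=\{(u,Pu)\in\mathcal H\},\qquad \mathcal N=\{(Cw,w)\in\mathcal H\}$$
are closed subspaces. Every time delay maps each of them into itself.

The nominal loop $[P,C]$ is assumed stable. This means that each $d\in\mathcal H$ splits uniquely as $d=x+z$ with $x\in\mathcal M$ and $z\in\mathcal N$, and that the parallel projection $\Pi:d\mapsto x$ is causal and bounded. Neither graph is all of $\mathcal H$, so both are nonzero. The stability margin is
$$b_{P,C}:=\|\Pi\|^{-1}=\inf_{0\ne x\in\mathcal M}\frac{\operatorname{dist}(x,\mathcal N)}{\|x\|}\in(0,1].$$

### C. Angle to the Controller Graph

For $x\neq0$, define $\theta(x)\in[0,\pi/2]$ by
$$\sin\theta(x)=\frac{\operatorname{dist}(x,\mathcal N)}{\|x\|}.$$
Then $\theta(-x)=\theta(x)$, and $\theta$ vanishes on $\mathcal N\setminus\{0\}$. Moreover,
$$\beta:=\arcsin b_{P,C}=\inf_{0\ne x\in\mathcal M}\theta(x).\tag{1}$$

## III. Robust Stability under Cascaded Nonlinear Uncertainties

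### A. The Cascaded Two-Port NCS

There are $l\geq1$ channels. Channel $j$ maps the signal pair on its plant side to the pair on its controller side through
$$T_j=I+\Delta_j,\qquad \|\Delta_j\|\le r_j<1,$$
where $\Delta_j:\mathcal H\to\mathcal H$ is causal. Cutting the cascade at stage $k\in\{0,\dots,l\}$ gives an equivalent plant $P^e_k$ and an equivalent controller $C^e_k$. Their graph and inverse graph are
$$T_k\cdots T_1\mathcal M,\qquad T_{k+1}^{-1}\cdots T_l^{-1}\mathcal N.\tag{2}$$
With an input $d$ injected at stage $k$, the network equations are
$$
\begin{aligned}
&x_0\in\mathcal M,\qquad x_j=T_jx_{j-1}\quad(1\le j\le k),\\
&x_k+z_k=d,\\
&z_j=T_jz_{j-1}\quad(k<j\le l),\qquad z_l\in\mathcal N .
\end{aligned}\tag{3}
$$

The following definition gives a name to the standing assumption of [1].

**Definition 1.** The family $\{\Delta_j\}$ is *admissible* if:

1. each $T_j$ has a stable inverse, and the sets (2) are the closed graph and inverse graph of causal systems;
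2. for each $k$ and each $d\in\mathcal H$, equations (3) have exactly one solution with signals in $\mathcal H$, and it depends causally on $d$.

In the language of [1], the second condition says that each loop $[P_k^e,C_k^e]$ is well-posed and has a surjective feedback map.

**Definition 2.** The NCS is *finite-gain stable* if there is a constant $\gamma$ such that, for all $k$ and $d$, every signal in (3) has norm at most $\gamma\|d\|$.

In [1] the outputs are only the inputs $u_j,w_j$ of the equivalent plants and controllers, for $1\le j\le l$. The proof covers this convention too. The sufficiency part bounds all signals. The necessity part gives infinite gain from $d=(d_1,d_2)$ at stage $l$ to $x_l=(u_l,d_2-w_l)$, and hence to $(u_l,w_l)$.

### B. Robust Stability Condition

**Theorem 1** ([1, Theorem 2]). *Let the LTI loop $[P,C]$ be stable and let $r_1,\dots,r_l\in[0,1)$. The NCS is finite-gain stable for every admissible family of causal, possibly nonlinear and time-varying operators with $\|\Delta_k\|\le r_k$ if and only if*
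$$\sum_{k=1}^l\arcsin r_k<\arcsin b_{P,C}.$$

Write $\alpha_k=\arcsin r_k$ and $R=\beta-\sum_k\alpha_k$, so that the condition reads $R>0$. One lemma is needed.

**Lemma 1.** *For nonzero $x,z\in\mathcal H$,*
$$\|x\|\sin|\theta(x)-\theta(z)|\le\|x-z\|.$$

*Proof.* Let $Q$ be the orthogonal projection onto $\mathcal N$. The point $\hat x=(\|Qx\|,\|x-Qx\|)\in\mathbb R^2$ has polar coordinates $(\|x\|,\theta(x))$. The left side is therefore the distance from $\hat x$ to the line $\mathbb R\hat z$, which is at most $|\hat x-\hat z|$. The triangle inequality in each coordinate gives $|\hat x-\hat z|\le\|x-z\|$. ∎

*Proof of Theorem 1.*

**Sufficiency.** Let $R>0$ and consider a solution of (3). We claim that
$$\|x_k\|\sin R\le\|d\|.\tag{4}$$
This is enough: it also bounds $z_k=d-x_k$, and the remaining signals are then bounded through
$$(1-r_j)\|x\|\le\|T_jx\|\le(1+r_j)\|x\|.\tag{5}$$

If $x_k=0$ or $z_k=0$, then (4) is clear. Otherwise all $x_j$ and $z_j$ are nonzero by (5). Lemma 1, applied to $x$ and $T_jx$, shows that channel $j$ changes $\theta$ by at most $\alpha_j$. Since $\theta(x_0)\ge\beta$ and $\theta(z_l)=0$,
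$$\theta(x_k)-\theta(z_k)\ge\Big(\beta-\sum_{j\le k}\alpha_j\Big)-\sum_{j>k}\alpha_j=R.$$
Lemma 1, applied to $x_k$ and $-z_k$, now gives (4).

**Necessity.** Let $R\le0$. By decreasing the radii we may assume $R=0$. We build channels that turn a long train of pulses from $\mathcal M$ to $\mathcal N$, with an error that does not grow with the number of pulses.

*Step 1: The pulses.* For each $\varepsilon>0$ there is an orthonormal pair $e,f$ with
$$\operatorname{dist}(e,\mathcal N)<\varepsilon,\qquad \operatorname{dist}(e\cos\beta+f\sin\beta,\mathcal M)<\varepsilon.\tag{6}$$
Indeed, by (1) some unit vector $x\in\mathcal M$ has $\beta\le\theta(x)<\beta+\varepsilon$. Write it as $e\cos\theta(x)+f\sin\theta(x)$ with unit vectors $e\in\mathcal N$ and $f\perp\mathcal N$.

The inequalities (6) are strict. By approximation and Gram–Schmidt, we may therefore take $e,f$ bounded and compactly supported. Delaying both signals preserves (6). Hence there are times $0=t_0<t_1<\cdots\to\infty$ and bounded orthonormal pairs $e^i,f^i$, $i\ge1$, that are supported in $[t_{i-1},t_i)$ and satisfy (6) with $\varepsilon=2^{-i}$.

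For $0\le k\le l$, put $\varphi_k=\beta-\alpha_1-\dots-\alpha_k$ and
$$a_k^i=e^i\cos\varphi_k+f^i\sin\varphi_k .$$
Thus $a_0^i$ is within $2^{-i}$ of $\mathcal M$, and $a_l^i=e^i$ is within $2^{-i}$ of $\mathcal N$. The unit vectors $a^i_{k-1}$ and $a^i_k$ make the angle $\alpha_k$, so
$$g_k^i:=a_k^i\cos\alpha_k-a_{k-1}^i$$
has norm $\sin\alpha_k=r_k$.

*Step 2: The channels.* Let $\sigma$ clip each coordinate of $x(t)$ to the interval $[-2^{-t},2^{-t}]$. Define
$$\Delta_kx=\sum_{i\ge1}\langle\sigma x,\,a_{k-1}^i\rangle\,g_k^{i+1}.\tag{7}$$
This operator reads on one interval and writes on the next, so it is causal. Pulses with different indices $i$ are orthogonal, so Bessel's inequality gives
$$\|\Delta_kx-\Delta_kz\|\le r_k\|\sigma x-\sigma z\|\le r_k\|x-z\|.\tag{8}$$
Since $\Delta_k0=0$, we have $\|\Delta_k\|\le r_k$. The family is admissible, because (3) can be solved one interval at a time and the clipping keeps the solution in $\mathcal H$. The Appendix gives the details.

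*Step 3: The gain is infinite.* Fix $n\geq1$. Put $c_k=\prod_{j\le k}\cos\alpha_j\in(0,1]$, with $c_0=1$, and
$$s_k=\lambda c_k\sum_{i=1}^n a_k^i\qquad(0\le k\le l).$$
Here $\lambda>0$ is chosen so small that no $s_k$ is clipped. Then
$$\Delta_ks_{k-1}=\lambda c_{k-1}\sum_{i=1}^ng_k^{i+1},\qquad s_k-s_{k-1}=\lambda c_{k-1}\sum_{i=1}^ng_k^i .$$
Subtracting gives
$$\|T_ks_{k-1}-s_k\|=\lambda c_{k-1}\|g_k^{n+1}-g_k^1\|\le2\lambda.\tag{9}$$

Since $\sum_i2^{-i}=1$, there are $x_0\in\mathcal M$ and $z_l\in\mathcal N$ with $\|x_0-s_0\|\le\lambda$ and $\|z_l+s_l\|\le\lambda$. Set $x_k=T_kx_{k-1}$ and $d=x_l+z_l$. These signals solve (3) at stage $l$. By (8) and (9),
$$\|x_k-s_k\|\le2\|x_{k-1}-s_{k-1}\|+2\lambda,$$
so $\|x_l-s_l\|\le4^l\lambda$. As $\|s_l\|=\lambda c_l\sqrt n$, we obtain
$$\|d\|\le(4^l+1)\lambda,\qquad \|x_l\|\ge(c_l\sqrt n-4^l)\lambda.\tag{10}$$
Since $n$ is arbitrary, no bound $\|x_l\|\le\gamma\|d\|$ can hold. ∎

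**Remark 1.** An admissible family of *linear* perturbations never destabilizes the NCS. In that case the sets (2) are complementary closed subspaces, and the projection $d\mapsto x_k$ is bounded by the closed graph theorem. A linear counterexample therefore proves necessity only if a failure of the standing assumption is counted as instability. Formula (7) proves it under either reading. The clipping and the Appendix serve only to obtain this stronger conclusion.

**Remark 2.** The operator (7) is a linear map preceded by a coordinatewise nonlinearity, so it has the four-block form of the uncertainty quartet in [1]. It is time-varying, and the gain it makes infinite is the gain without a bias term. Both features agree with the definitions of [1]. We do not reprove the LTI theorems of [4], [5] or the extension to gap uncertainty in [7].

### C. Sharpness of the Gain Bound

The number $R$ is called the stability residue in [1]. The proof above also shows what it measures. Let $b_{P^e_k,C^e_k}$ be the infimum of $\|d\|/\|x_k\|$ over the solutions of (3) with $x_k\neq0$.

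**Corollary 1.** *In the setting of Theorem 1, let $R>0$. The minimum of $b_{P^e_k,C^e_k}$ over all stages $k$ and all admissible families with $\|\Delta_j\|\le r_j$ equals $\sin R$.*

*Proof.* The lower bound is (4). For equality, use (7) with the given radii, so that $a_l^i=e^i\cos R+f^i\sin R$. In Step 3, choose $z_l\in\mathcal N$ within $\lambda$ of $-\lambda c_l\cos R\sum_{i\le n}e^i$. The first bound in (10) becomes
$$\|d\|\le(c_l\sqrt n\sin R+4^l+1)\lambda,$$
and the second is unchanged. Let $n\to\infty$. ∎

## IV. Conclusion

The arcsine condition of [1] has been proved, under the assumptions of that paper, from elementary Hilbert space geometry. A channel of radius $r$ changes the angle to the controller graph by at most $\arcsin r$. A causal channel achieves this change asymptotically on long trains of pulses. Together these two facts give the stability condition and the worst-case margin $\sin R$.

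## Appendix: Admissibility of the Family (7)

We use two features of (7).

- **(a)** For $i\ge0$, the restriction of $\Delta_jx$ to $[0,t_{i+1})$ depends only on the restriction of $x$ to $[0,t_i)$.
- **(b)** We have $\|\Delta_jx\|\le\|\sigma x\|\le K$, with a constant $K$ independent of $x$.

*Unique causal solvability.* Fix $k$ and $d$. In (3), replace the output of each $\Delta_j$ by a free signal $h_j\in\mathcal H$. The resulting linear equations reduce to
$$x_0+z_l=d-\sum_{j\le k}h_j+\sum_{j>k}h_j .$$
Applying $\Pi$ and $I-\Pi$ determines $x_0$ and $z_l$, and hence all signals, as causal functions of $(d,h)$. Thus (3) is equivalent to $h=\Phi(d,h)$, where $\Phi_j$ is $\Delta_j$ applied to the input of channel $j$.

By (a), $\Phi(d,h)$ on $[0,t_{i+1})$ depends only on $(d,h)$ on $[0,t_i)$. The equation therefore determines $h$ uniquely, interval by interval, and causally in $d$. On each $[0,t_i)$ the function $h_j$ so obtained agrees with an output of $\Delta_j$. By (b), $\|h_j\|\le K$, so the solution lies in $\mathcal H$.

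*Inverses and graphs.* The equation $T_jx=z$ is equivalent to $x=z-h$ with $h=\Delta_j(z-h)$. The same recursion solves it uniquely and causally. By (8), both $T_j$ and $T_j^{-1}$ are Lipschitz. Hence $T_j^{-1}$ is stable and the sets (2) are closed.

Finally, suppose the upper component of $x_k=x_0+h_1+\dots+h_k$ is given on $[0,\tau)$. On any initial part of this interval, the $h_j$ determine the upper component of $x_0$. Since $P$ is causal, they then determine $x_0,\dots,x_k$ there. By (a) and induction on $i$, all these signals are determined on $[0,\min\{\tau,t_i\})$ for every $i$. So the first set in (2) is the graph of a causal system. The same argument, with lower components and $C$, applies to the second set. ∎
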